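# A ternary search algorithm for the generalized maximum balanced flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *generalized maximum balanced flow problem* (GMBF) asks for a maximum flow in a network with positive gains, where the flow on each arc may not exceed a given positive multiple of the flow value plus a given constant. Its version without gains was studied by Minoux [5] and Zimmermann [10]. Nakayama and Su [6, 7] solve (GMBF) by $O(m\log B)$ generalized maximum flow computations, where $m$ is the number of arcs and $B$ bounds the integers in the data. We give a short proof of the same bound by means of a simpler algorithm: a ternary search on one convex function, followed by one secant step. The search uses only maximum flow values. It needs no feasible starting point, computes no dual solutions, and makes no use of residual networks or labels.

## 1. Problem (GMBF)

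The data are a directed graph $G=(V,A)$ with $n$ vertices and $m\ge 2$ arcs, a source $s$ and a sink $t$. Each arc $a$ has an integer *capacity* $u(a)\ge 0$, an integer $\beta(a)$ of either sign, a *gain* $\gamma(a)=\gamma_0(a)/\gamma_1(a)$ and a *balancing rate* $\alpha(a)=\alpha_0(a)/\alpha_1(a)$. Here $\gamma_0,\gamma_1,\alpha_0,\alpha_1$ take positive integer values. Write $\delta^+v$ and $\delta^-v$ for the sets of arcs leaving and entering $v$.

A *flow* is a function $f:A\to\mathbf R$ such that

$$\sum_{a\in\delta^+v}f(a)=\sum_{a\in\delta^-v}\gamma(a)f(a)\qquad (v\in V-\{s,t\}),\tag{1.1}$$

$$0\le f(a)\le u(a)\qquad(a\in A).\tag{1.2}$$

Its *value* is $\mathrm{val}(f)=\sum_{a\in\delta^-t}\gamma(a)f(a)$. It is *balanced* if

$$f(a)\le\alpha(a)\,\mathrm{val}(f)+\beta(a)\qquad(a\in A).\tag{1.3}$$

The generalized maximum flow problem (GMF) is to find a flow of maximum value. Problem (GMBF) is to find a balanced flow of maximum value, or to report that no balanced flow exists. The balanced flows form a compact set, so a feasible instance attains its optimal value, which we denote by $z^*$.

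Let $B$ be the largest of $2$ and the numbers $\gamma_0(a),\gamma_1(a),\alpha_1(a),u(a),|\beta(a)|$ for $a\in A$. Put

$$L=\max\Bigl\{0,\ \max_{a\in A}\frac{-\beta(a)}{\alpha(a)}\Bigr\},\qquad U=mB^2,\qquad Q=(7B^2)^m .$$

Then $L\le B^2\le U$, and every flow has value at most $U$.

Following [6], for $z\ge L$ let $N_z$ be the instance of (GMF) with the nonnegative capacities $\min\{u(a),\alpha(a)z+\beta(a)\}$. Let $f_z$ be any maximum flow of $N_z$, and put $F(z)=\mathrm{val}(f_z)$. We work with the *shortfall*

$$g(z)=\max\{0,\ z-F(z)\}\qquad(z\ge L).$$

Evaluating $g$ takes one (GMF) computation.

The next two propositions play the role of Propositions 1, 2 and 4 of [6]. We prove them from the definitions, linear programming duality and Cramer's rule.

**Proposition 1**
*If $g(z)=0$, then $f_z$ is a balanced flow of value at least $z$. If (GMBF) is feasible, then $z^*$ lies in $[L,U]$ and is the largest zero of $g$.*

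*Proof.* If $g(z)=0$, then $\mathrm{val}(f_z)\ge z$, so $f_z(a)\le\alpha(a)z+\beta(a)$ implies (1.3). In particular, no zero of $g$ exceeds $z^*$.

Let $f$ be an optimal balanced flow. Then $0\le z^*\le U$, and $0\le f(a)\le\alpha(a)z^*+\beta(a)$ for all $a$. Hence $z^*\ge L$ and $f$ is a flow of $N_{z^*}$. This gives $F(z^*)\ge z^*$, that is, $g(z^*)=0$. □

**Proposition 2**
*The function $g$ is the maximum of finitely many functions $h(z)=(pz-p')/q$, where $p,p',q$ are integers with $p\le q$ and $1\le q\le Q$. In particular, $g$ is convex.*

*Proof.* Substitute $f(a)=\gamma_1(a)x(a)$, and write each equation (1.1) as two inequalities. The remaining constraints of $N_z$ become

$$-x(a)\le0,\qquad \gamma_1(a)x(a)\le u(a),\qquad \alpha_1(a)\gamma_1(a)x(a)\le\alpha_0(a)z+\alpha_1(a)\beta(a).$$

Thus

$$F(z)=\max\{c^{\top}x: Hx\le zb+b'\},$$

where $H,b,b',c$ are integral and independent of $z$, $b\ge0$, and $H$ has rank $m$. Each of the $m$ columns of $H$ has at most seven nonzero entries, four from (1.1) and three from the constraints above, and each entry has absolute value at most $B^2$. A determinant is bounded by the product of the $\ell_1$-norms of its columns, so every $m\times m$ minor of $H$ has absolute value at most $Q$.

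By linear programming duality [8], $F(z)$ is the minimum of $y^{\top}(zb+b')$ over the basic solutions $y\ge0$ of $H^{\top}y=c$, that is, the nonnegative solutions supported within a set of $m$ linearly independent rows of $H$. These are finite in number and do not depend on $z$. By Cramer's rule, the entries of each such $y$ have a common denominator $q\le Q$. So $z-y^{\top}(zb+b')$ has the required form, with $p=q(1-y^{\top}b)\le q$. The maximum of these functions and the zero function is $g$. □

**Proposition 3**
*If (GMBF) is feasible, then there is a $\sigma>0$ such that*

$$g(z)=\sigma(z-z^*)\qquad(z^*\le z\le z^*+Q^{-2}).$$

*Proof.* Each function $h$ of Proposition 2 satisfies $h(z^*)\le g(z^*)=0$. There are finitely many of them, and $g$ is positive to the right of $z^*$, so one with positive slope vanishes at $z^*$. Hence $z^*=p'/p$ with $1\le p\le Q$.

It follows that every $h(z^*)$ is a fraction with denominator at most $Q^2$. If $h(z^*)\ne0$, then $h(z^*)\le-Q^{-2}$, and since $h$ has slope at most $1$, it stays nonpositive on $[z^*,z^*+Q^{-2}]$. On this interval, therefore, $g$ equals the function of largest slope among those $h$ that vanish at $z^*$. □

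## 2. Ternary Search Algorithm

When $\beta$ has negative entries, the inequality $F(z)<z$ does not reveal on which side of $z$ the optimum lies. For example, take a path $s\to v\to t$ with capacities $3$, and with $(\gamma,\alpha,\beta)$ equal to $(2,1,-1)$ on the first arc and $(1,\frac12,1)$ on the second. Then $F(z)=\min\{2z-2,\ z/2+1,\ 3\}$, which is less than $z$ on both sides of $z^*=2$.

The algorithm of [6] therefore has a separate phase, guided by dual solutions, that looks for a point with $F(z)\ge z$ before bisection begins. Newton's method for the largest root of a concave function [2, Section 3] would avoid that phase, but it needs supergradients of $F$ and a convergence lemma. We use instead the fact that $z^*$ is the *rightmost minimizer* of the convex function $g$. Comparing two values of $g$ then always discards a third of the interval, and feasibility can be left to a check at the end.

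The tools are classical. Minimization by comparing function values is treated by Kiefer [4], and exact search among rationals of bounded denominator by Zemel [9], among others. Ahuja et al. [1] apply binary search on one parameter to equal flows, and Haese et al. [3] use the spacing of breakpoints in a related parametric problem. The bounds $L$ and $U$, and the plan of finishing with one linear equation, come from [6].

**Input:** $N=(G,u,\gamma,\alpha,\beta,s,t)$
**Output:** a maximum balanced flow, or "infeasible"

**Step 1: Initialization**
 Set $\ell\leftarrow L$, $r\leftarrow U$ and $\varepsilon\leftarrow 1/(2Q^2)$.

**Step 2: Ternary search**
 **while** $r-\ell>\varepsilon$ **do**
  Set $z_1\leftarrow(2\ell+r)/3$ and $z_2\leftarrow(\ell+2r)/3$.
  **If** $g(z_1)<g(z_2)$, **then** set $r\leftarrow z_2$, **else** set $\ell\leftarrow z_1$.

**Step 3: Secant step and check**
 **If** $g(r+\varepsilon)\le g(r)$, **then** return "infeasible".
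 Set $\displaystyle z\leftarrow r-\frac{\varepsilon\,g(r)}{g(r+\varepsilon)-g(r)}$.
 **If** $z\ge L$ and $g(z)=0$, **then** return $f_z$, **else** return "infeasible".

**Proposition 4**
*If (GMBF) is feasible, then $\ell\le z^*\le r$ throughout Step 2.*

*Proof.* This holds initially by Proposition 1. Since $g$ is convex and nonnegative with largest zero $z^*$, it is nonincreasing on $[L,z^*]$ and strictly increasing on $[z^*,\infty)$. So $g(z_1)<g(z_2)$ forces $z^*<z_2$, and $g(z_1)\ge g(z_2)$ forces $z_1<z^*$. □

We count arithmetic operations and comparisons. Let $M(n,m)\ge m$ bound the time needed to solve (GMF) with rational data on $n$ vertices and $m$ arcs. The following is the bound of Theorem 7 of [6].

**Theorem 5**
*In $O(m\log B\cdot M(n,m))$ time, the algorithm finds a maximum balanced flow or correctly reports that no balanced flow exists.*

*Proof.* By Proposition 1, any flow returned is balanced. Hence the answer on an infeasible instance is "infeasible".

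On a feasible instance, Proposition 4 shows that Step 2 ends with

$$z^*\le r<r+\varepsilon\le z^*+2\varepsilon=z^*+Q^{-2}.$$

By Proposition 3, $g(r)=\sigma(r-z^*)$ and $g(r+\varepsilon)-g(r)=\sigma\varepsilon>0$. So Step 3 computes $z=z^*$. By Proposition 1 the check succeeds, and the returned flow is balanced with value at least $z^*$. It is therefore optimal.

Each iteration of Step 2 multiplies $r-\ell$ by $2/3$, so the number of iterations is at most

$$k=\lceil\log_{3/2}(2UQ^2)\rceil=O(m\log B).$$

The algorithm solves at most $2k+3$ instances of (GMF), with $O(m)$ further operations for each. □

**Remark.** The numbers stay short. The trial points of Step 2 lie in $[0,U]$, and their denominators divide $3^k$ times that of $L$. Also $0\le g(z)\le z$, and by Proposition 2 the denominator of $g(z)$ is at most $Q$ times that of $z$. Step 3 obtains its point by a constant number of arithmetic operations. Thus every capacity passed to the (GMF) subroutine has $O(m\log B+\log\max_a\alpha_0(a))$ bits. For rates $\alpha(a)\le1$ this is $O(m\log B)$, the same order of precision as in [6].
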